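\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Tail Probability-based Proof of Causal Identifiability\\
for Bivariate Continuous-Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Maeda, Shimizu, and Matsui that the causal relationship between a continuous variable $X$ and a discrete variable $Y$ is identifiable. In their setting, $X\to Y$ is a monotone threshold model, while under $Y\to X$ the conditionals of $X$ are either translates of one distribution or generalized normal mixtures. The proof has two steps. First, for almost all such mixtures, a single outcome of $Y$ becomes certain in both tails of $X$. Second, a threshold model keeps the probability of each outcome away from one in at least one tail. The argument needs no formula for the density ratio and is the same for any number of outcomes. It also closes a gap in the original proof, whose monotonicity lemma can fail when $Y$ has three outcomes.
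\end{abstract}

\section{Introduction}
\label{sec:intro}

When a continuous measurement $X$ is associated with a categorical state $Y$, either one may be the cause. A high hormone level may trigger a condition, for instance, or the condition may raise the level. Observational data can decide between these explanations only if the corresponding causal models generate different joint distributions.

\citet[Theorem~1]{maeda} state such an identifiability result for a threshold model $X\to Y$ and a shift or mixture model $Y\to X$. Their proof studies the density ratio $p(x\mid c_t)/p(x\mid c_s)$ of two outcomes. Under $X\to Y$, they derive both conditional densities in closed form and conclude that the ratio is monotonic. For mixtures, they analyze the tails of the ratio in two cases, find an interior extremum, and give a measure-zero argument for each of two parameter spaces.

It is enough to ask whether one outcome of $Y$ takes over both tails of $X$. This leads to the following contributions:
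\begin{itemize}
\item For mixtures, a single limit shows that the answer is yes outside a finite union of hyperplanes in the parameter space (Section~\ref{sec:generic}).
\item For the threshold model, an inclusion of events shows that the answer is no. The identifiability theorem follows (Section~\ref{sec:ident}).
\item We exhibit a threshold model with three outcomes and a non-monotonic density ratio (Appendix~\ref{sec:counter}). The original proof therefore does not extend as written beyond binary $Y$, whereas ours covers any number of outcomes.
\end{itemize}

Appendix~\ref{sec:proofs} contains the entire proof, which relies on no cited result. Appendix~\ref{sec:examples} discusses the hypotheses and is not needed for the theorem.

\section{Related Studies}
\label{sec:related}

\textbf{The density ratio-based proof.}
The closest work is \citet{maeda}, and we know of no other proof of their theorem. The models and assumptions below are theirs. We also keep two of their observations: the success probability of each threshold indicator is monotone in $x$, and ranking generalized normal components by shape and then by scale orders them in both tails at once. Our changes are to rank the components of all outcomes together, and to use an indicator only as a bound. The first change yields an outcome whose probability tends to one, and this is why a bound suffices.

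\textbf{Other models for mixed data.}
\citet{janzing} distinguish a pair of shifted Gaussians from a Gaussian cause with a logistic effect. Functional causal models for mixed data are studied by \citet{wei}, \citet{zeng}, and \citet{yao}. As we recall it, the bivariate argument of \citet{zeng} already compares the two directions through limits as $x\to\pm\infty$. More recently, \citet{mishra} orient an edge between an ordered-logit variable and a one-parameter exponential family variable. These results concern model classes different from the ones treated here.

\textbf{Monotone dependence.}
The middle inequality in Equation~\eqref{eq:chain} is an instance of the classical fact that regression dependence implies quadrant dependence \citep{lehmann}. We justify it directly where it is used.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $X$ is a continuous real variable, and $Y$ has outcomes $c_1,\dots,c_K$, where $K\ge2$ and $p_k=P(Y=c_k)>0$. A \emph{conditional} is the distribution of $X$ given one outcome. \emph{Monotone} means non-decreasing or non-increasing. The next two properties depend only on the joint distribution.

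\begin{defn}[\textbf{Location-shift pair}]
Two conditionals form a \textbf{location-shift pair} if one is the translate of the other by a nonzero constant.
\end{defn}

\begin{defn}[\textbf{Tail-dominant outcome}]
An outcome $c$ is \textbf{tail-dominant} if the support of $X$ is unbounded in both directions and
\[
P(Y\ne c\mid X>u)\to0
\quad\text{and}\quad
P(Y\ne c\mid X<-u)\to0
\qquad\text{as }u\to\infty.
\]
\end{defn}

\section{Model}
\label{sec:model}

We recall the three models of \citet{maeda}.

\subsection{The threshold model $X\to Y$}
\label{sec:XY}

The outcome is a function $q$ of finitely many binary indicators:
\begin{equation}
\label{eq:threshold}
Z_i=\mathbb{I}[f_i(X)+N_{Y,i}\ge0]\quad(1\le i\le m),
\qquad Y=q(Z_1,\dots,Z_m).
\end{equation}
Here each $f_i$ is monotone on the support of $X$, and each continuous noise $N_{Y,i}$ is independent of $X$. The noises may depend on one another.

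\begin{assumption}[\textbf{Separability}]
\label{as:sep}
For any two distinct outcomes, some indicator $Z_i$ equals $0$ almost surely given one of them and equals $1$ almost surely given the other.
\end{assumption}

This is Assumption~1 of \citet{maeda}, in the form used in their proofs.

\subsection{The shift and mixture models $Y\to X$}
\label{sec:YX}

In this direction $X=N_{X,k}$ whenever $Y=c_k$, where the continuous variables $N_{X,k}$ are independent of $Y$. There are two cases.

\paragraph{Case 1: Shifted conditionals.}
The distributions of the $N_{X,k}$ are translates of one distribution, by amounts that are not all equal.

\paragraph{Case 2: Mixture conditionals.}
The conditionals are not as in Case~1, and $N_{X,k}$ has density
\begin{equation}
\label{eq:mixture}
\sum_{j=1}^{L_k}\omega_{k,j}\,
\frac{\beta_{k,j}}{2\alpha_{k,j}\Gamma(1/\beta_{k,j})}
\exp\left(-\left|\frac{x-\mu_{k,j}}{\alpha_{k,j}}\right|^{\beta_{k,j}}\right).
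\end{equation}
The parameters are the weights $\omega_{k,j}\ge0$, which sum to one for each $k$, the locations $\mu_{k,j}\in\mathbb{R}$, the scales $\alpha_{k,j}>0$, and the shapes $\beta_{k,j}>0$. The shapes may be free or fixed in advance, as for Gaussian mixtures. All other parameters are free.

\subsection{The model without a causal relationship}
\label{sec:none}

Here $X$ and $Y$ are independent. Like \citet[Lemma~4 and its proof]{maeda}, we identify the absence of a causal relationship with independence. Thus a degenerate instance of \eqref{eq:threshold} in which $Y$ is independent of $X$ counts as this model, and not as $X\to Y$. Appendix~\ref{sec:degenerate} shows that the theorem cannot hold without this convention, and that such instances do not arise under standard conditions on the noise.

\section{Genericity Analysis}
\label{sec:generic}

The theorem of \citet{maeda} excludes one non-generic configuration in each direction. Both exclusions are necessary (Appendix~\ref{sec:necessary}).

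\subsection{Location-shift pairs under $X\to Y$}

The first exclusion is their Assumption~2, which is a hypothesis in their theorem as it is in ours.

\begin{assumption}[\textbf{No location shift under $X\to Y$}]
\label{as:shift}
In the threshold model, no two conditionals form a location-shift pair.
\end{assumption}

\subsection{Tail dominance under $Y\to X$}

The second exclusion is a null set of parameters in Case~2. Pool the components of positive weight from all $K$ mixtures. Call a component \emph{heaviest} if it has the smallest shape and, among components of that shape, the largest scale. Let $\mathcal{E}$ be the set of parameters for which two different outcomes both have a heaviest component.

\begin{lem}[\textbf{Generic tail dominance}]
\label{lem:mixture}
In Case~2, the set $\mathcal{E}$ has Lebesgue measure zero, whether the shapes are free or fixed. Outside $\mathcal{E}$, some outcome is tail-dominant.
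\end{lem}

\section{Identifiability}
\label{sec:ident}

We now check that the other two models behave differently from $Y\to X$.

\subsection{Properties under $X\to Y$}

\begin{lem}[\textbf{No tail dominance under $X\to Y$}]
\label{lem:threshold}
If \eqref{eq:threshold} and Assumption~\ref{as:sep} hold, then no outcome is tail-dominant.
\end{lem}

\subsection{Properties under independence}
\label{sec:indep}

If $X$ and $Y$ are independent, then $Y\ne c_k$ has probability $1-p_k>0$ in every tail of $X$, so no outcome is tail-dominant. There is no location-shift pair either, since all conditionals coincide and a distribution function cannot be periodic.

\subsection{Identifiability theorem}

The following is Theorem~1 of \citet{maeda}, with its standing hypotheses written out and with an explicit identification rule.

\begin{theorem}[\textbf{Identifiability}]
\label{thm:main}
Let $(X,Y)$ follow one of the three models in Section~\ref{sec:model}. Under $X\to Y$, let Assumptions~\ref{as:sep} and~\ref{as:shift} hold, and in Case~2 of $Y\to X$, let the parameters lie outside the null set $\mathcal{E}$. Then the joint distribution determines the model. Specifically, the model is
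\begin{enumerate}
\item $Y\to X$ if there is a location-shift pair or a tail-dominant outcome;
\item $X\to Y$ if there is neither, and $X$ and $Y$ are dependent;
\item no causal relationship if $X$ and $Y$ are independent.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We proved the identifiability theorem of \citet{maeda} from one limit and one chain of inequalities. A generic mixture model assigns both tails of $X$ to the same outcome, and a monotone threshold model cannot do so. The proof is the same for binary and multi-valued $Y$, for free and fixed shapes, and for independent and dependent threshold noises.

Like the original theorem, the result concerns the population distribution and assumes that there is no confounding. We make no claim about detecting tail dominance from a finite sample.

\begin{thebibliography}{7}

\bibitem[Janzing et~al.(2009)]{janzing}
D.~Janzing, X.~Sun, and B.~Sch\"olkopf.
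Distinguishing cause and effect via second order exponential models.
arXiv:0910.5561, 2009.

\bibitem[Lehmann(1966)]{lehmann}
E.~L. Lehmann.
Some concepts of dependence.
\emph{Annals of Mathematical Statistics}, 37(5):1137--1153, 1966.

\bibitem[Maeda et~al.(2025)]{maeda}
T.~N. Maeda, S.~Shimizu, and H.~Matsui.
Density ratio-based causal discovery from bivariate continuous-discrete data.
arXiv:2505.08371, 2025. Statement numbers refer to the UAI 2026 version.

\bibitem[Mishra and Mitra(2026)]{mishra}
S.~Mishra and U.~Mitra.
On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models.
arXiv:2609.17942, 2026.

\bibitem[Wei et~al.(2018)]{wei}
W.~Wei, L.~Feng, and C.~Liu.
Mixed causal structure discovery with application to prescriptive pricing.
In \emph{Proceedings of IJCAI}, pages 5126--5134, 2018.

\bibitem[Yao et~al.(2025)]{yao}
R.~Yao, T.~Verdonck, and J.~Raymaekers.
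Causal discovery in mixed additive noise models.
In \emph{Proceedings of AISTATS}, PMLR 258:3088--3096, 2025.

\bibitem[Zeng et~al.(2022)]{zeng}
Y.~Zeng, S.~Shimizu, H.~Matsui, and F.~Sun.
Causal discovery for linear mixed data.
In \emph{Proceedings of CLeaR}, PMLR 177:994--1009, 2022.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mixture}}

\textbf{Lemma~\ref{lem:mixture}.} \textit{In Case~2, the set $\mathcal{E}$ has Lebesgue measure zero, whether the shapes are free or fixed. Outside $\mathcal{E}$, some outcome is tail-dominant.}

\begin{proof}
The set $\mathcal{E}$ is null because it lies in the finite union of the hyperplanes $\{\alpha_{k,j}=\alpha_{k',j'}\}$ with $k\ne k'$.

Each component of positive weight contributes a term $Ce^{-v(x)}$ to the density of $X$, where $C>0$ and $v(x)=|(x-\mu)/\alpha|^{\beta}$. In particular, $X$ has support $\mathbb{R}$. Mark one heaviest component with a star, and let $c$ be its outcome. Outside $\mathcal{E}$, every component of another outcome has either $\beta>\beta_*$, or $\beta=\beta_*$ and $\alpha<\alpha_*$. Hence, as $|x|\to\infty$,
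\[
\frac{v(x)}{v_*(x)}\sim\frac{\alpha_*^{\beta_*}}{\alpha^{\beta}}\,|x|^{\beta-\beta_*}
\]
has a limit in $(1,\infty]$. Since $v_*(x)\to\infty$, it follows that $v(x)-v_*(x)\to\infty$. Summing over the finitely many components of the other outcomes gives
\[
P(Y\ne c\mid X=x)\le\frac{\sum Ce^{-v(x)}}{C_*e^{-v_*(x)}}\to0
\qquad\text{as }|x|\to\infty.
\]
Averaging over $\{X>u\}$ and over $\{X<-u\}$ shows that $c$ is tail-dominant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}

\textbf{Lemma~\ref{lem:threshold}.} \textit{If \eqref{eq:threshold} and Assumption~\ref{as:sep} hold, then no outcome is tail-dominant.}

\begin{proof}
Suppose that $c_s$ is tail-dominant, and take any other outcome $c_t$. Assumption~\ref{as:sep} gives an event $A$, either $\{Z_i=1\}$ or $\{Z_i=0\}$ for some $i$, such that up to null sets
\begin{equation}
\label{eq:inclusion}
\{Y=c_t\}\subseteq A\subseteq\{Y\ne c_s\}.
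\end{equation}
Because $N_{Y,i}$ is independent of $X$, we have $P(A\mid X)=h(X)$, where $h(x)$ is $P(N_{Y,i}\ge-f_i(x))$ or one minus this quantity. Since $f_i$ is monotone, so is $h$.

If $h$ is non-decreasing, then for every $u$,
\begin{equation}
\label{eq:chain}
0<p_t\le P(A)\le P(A\mid X>u)\le P(Y\ne c_s\mid X>u).
\end{equation}
Here $P(A)\le P(A\mid X>u)$ holds because the values of $h(X)$ on $\{X>u\}$ are at least as large as its values on $\{X\le u\}$. The two inequalities beside it come from \eqref{eq:inclusion}. If $h$ is non-increasing, the same chain holds with $X<-u$ in place of $X>u$. Either way, letting $u\to\infty$ contradicts tail dominance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Under $Y\to X$, there is a location-shift pair in Case~1, and a tail-dominant outcome in Case~2 by Lemma~\ref{lem:mixture}. Under $X\to Y$ there is neither, by Assumption~\ref{as:shift} and Lemma~\ref{lem:threshold}. Under independence there is neither, by Section~\ref{sec:indep}. The last two models are told apart by whether $X$ and $Y$ are independent (Section~\ref{sec:none}).
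\end{proof}

\section{Illustrative examples}
\label{sec:examples}

Write $\sigma(x)=1/(1+e^{-x})$, so that $P(a+N\ge0)=\sigma(a)$ for a standard logistic variable $N$.

\subsection{A non-monotonic density ratio under $X\to Y$}
\label{sec:counter}

Lemma~3 of \citet{maeda} asserts that every pairwise density ratio is monotonic under $X\to Y$. For $K=2$, the inclusions in \eqref{eq:inclusion} are equalities, so the ratio is $(p_s/p_t)\,h/(1-h)$ and is indeed monotone. For $K=3$ the assertion can fail.

Let $X$ be uniform on $[-1,1]$, let $f_1(x)=x$ and $f_2(x)=2x$, and let the two noises be standard logistic, with all three variables mutually independent. Set
\[
Y=\begin{cases}
c_1&\text{if }Z_1=0,\\
c_2&\text{if }Z_1=1,\ Z_2=0,\\
c_3&\text{if }Z_1=1,\ Z_2=1.
\end{cases}
\]
Assumption~\ref{as:sep} holds because $Z_1$ separates $c_1$ from the other outcomes and $Z_2$ separates $c_2$ from $c_3$. Assumption~\ref{as:shift} holds because every conditional has support $[-1,1]$. However,
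\[
\frac{p(x\mid c_2)}{p(x\mid c_1)}
=\frac{p_1}{p_2}\cdot\frac{\sigma(x)\,(1-\sigma(2x))}{1-\sigma(x)}
=\frac{p_1}{p_2}\cdot\frac{1}{2\cosh x}
\]
has a strict maximum at $x=0$.

The original derivation equates $P(Y=c_1\mid X=x,\ Y\in\{c_1,c_2\})$ with $P(Z_1=0\mid X=x)$. At $x=0$ these are $2/3$ and $1/2$, because restricting attention to two outcomes changes the distribution of the indicator. Our proof never conditions on a pair of outcomes.

\subsection{Necessity of the genericity conditions}
\label{sec:necessary}

Let $Y$ be uniform on $\{0,1\}$, and suppose that $r(x)=p(x\mid1)/p(x\mid0)$ is positive and strictly increasing. Then $P(Y=1\mid X=x)=\sigma(\log r(x))$. The joint distribution is therefore also generated by \eqref{eq:threshold}, with $Y=Z_1$, $f_1=\log r$, and logistic noise. Take $X\mid Y=0\sim\mathcal{N}(0,1)$.
\begin{itemize}
\item If $X\mid Y=1\sim\mathcal{N}(1,1)$, we are in Case~1 and $r(x)=e^{x-1/2}$. This familiar example \citep[cf.][]{janzing} shows that Assumption~\ref{as:shift} cannot be dropped.
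\item If $X\mid Y=1\sim\frac12\mathcal{N}(1,1)+\frac12\mathcal{N}(2,1)$, then $r(x)=\frac12e^{x-1/2}+\frac12e^{2x-2}$. The conditional variances are $1$ and $5/4$, so we are in Case~2 and the threshold representation satisfies both assumptions. Hence some parameters must be excluded in Case~2.
\end{itemize}

\subsection{Degenerate threshold models}
\label{sec:degenerate}

Let $X$ be uniform on $[-1,1]$, and let $N$ be independent of $X$ and uniform on $[-3,-2]\cup[2,3]$. Then $Y=\mathbb{I}[X+N\ge0]=\mathbb{I}[N>0]$ satisfies \eqref{eq:threshold} and both assumptions, yet is independent of $X$. So the convention of Section~\ref{sec:none} is unavoidable in general. In standard threshold models it excludes nothing.

\begin{prop}[\textbf{Automatic dependence}]
Let \eqref{eq:threshold} and Assumption~\ref{as:sep} hold, and put $h_i(x)=P(N_{Y,i}\ge-f_i(x))$. Suppose that no $h_i(X)$ is almost surely constant. If $K=2$, or if $X,N_{Y,1},\dots,N_{Y,m}$ are mutually independent, then $X$ and $Y$ are dependent.
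\end{prop}

The condition on the $h_i$ holds, for example, when the noises have strictly increasing distribution functions and no $f_i(X)$ is almost surely constant.

\begin{proof}
If $K=2$, then $Y$ is almost surely a relabeling of some $Z_i$, and $P(Z_i=1\mid X)=h_i(X)$ is not constant.

Under mutual independence, replace $(Z_i,h_i)$ by $(1-Z_i,1-h_i)$ where needed, so that every $h_i$ is non-decreasing. The events $\{h_i(X)>0\}$ are nested and have positive probability, so $P(Z_1=\dots=Z_m=1)=E\prod_i h_i(X)>0$. Let $c$ be the value of $Y$ on this configuration. For each other outcome choose an index separating it from $c$, and let $I$ be the nonempty set of chosen indices. Up to null sets, $Y=c$ exactly when $Z_i=1$ for all $i\in I$. Thus
\[
P(Y=c\mid X)=\prod_{i\in I}h_i(X).
\]
If $X$ and $Y$ were independent, this product would equal a positive constant on a set of probability one. Its factors are positive and non-decreasing there, so each would be constant, a contradiction.
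\end{proof}

\end{document}
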